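\documentclass[12pt,oneside]{amsart}
\usepackage[a4paper,width=16.2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[theorem]
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\fT}{\mathfrak T}
\newcommand{\eps}{\varepsilon}

\title[The capacity of deep networks in the plane]{The capacity of deep networks in the plane:\\ path norms, creases, and metric entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The \emph{path norm} measures a ReLU network by the size of its weights and ignores its width. The metric entropy of the networks of unit path norm governs how many samples are needed to learn them. It is known for one hidden layer, and for univariate inputs its order does not depend on depth. For two-dimensional inputs, earlier results only place the entropy exponent of deeper networks between $4/5$ and $1$. We determine this exponent at every depth: with $L$ hidden layers it equals $1-1/(2^{L+2}-3)$, which gives $4/5$, $12/13$, $28/29$, and so on. Our upper and lower bounds match up to logarithmic factors that \emph{do not depend on the depth}. They yield the minimax regression rate for every $L$, and show that at accuracy $\eps$ the capacity saturates after about $\log_2\log(1/\eps)$ layers. The upper bound rests on a covering theorem for the \emph{creases} of a convex function, which we prove with a self-concordant log-Laplace transform. The lower bound multiplies networks by sparse combs of parallel ridges. The same exponents hold for data on a smooth surface in any ambient dimension.
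\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\Omega=[0,1]^2$ be the input domain and let $\sigma(z)=\max(z,0)$. Let $\cB_0$ be the set of affine functions $x\mapsto w\cdot x+b$ with $|w_1|+|w_2|+|b|\le1$. For $L\ge1$, define the \emph{neurons} and the \emph{networks} of depth $L$ by
\begin{equation}\label{e:classes}
\cD_L:=\{\pm\sigma(g): g\in\cB_{L-1}\},\qquad \cB_L:=\operatorname{conv}\cD_L .
\end{equation}
Then $\cB_L$ consists of the ReLU networks with $L$ hidden layers, of arbitrary widths, whose $\ell_1$ path norm is at most one \cite{NTS15}. Its closure is the unit ball of the neural tree space of \cite{EW20} and of the deep variation space of \cite{NN26}. We say that a class has \emph{entropy exponent} $p$ if describing its members to accuracy $\eps$ takes $\eps^{-p+o(1)}$ bits. Two classical cases frame our problem.

\begin{example}[one hidden layer]\label{ex:shallow}
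With $d$ inputs, shallow networks of unit path norm have entropy exponent $2d/(d+3)$ \cite{SX24,MSX22}. In the plane this is $4/5$, and the minimax squared error in regression is $n^{-5/7}$ up to logarithms \cite{PN23}.
\end{example}

\begin{example}[convex functions]\label{ex:convex}
Convex functions on $\Omega$ with bounded values and bounded Lipschitz constants have entropy exponent $1$ \cite{Bro76}. Every member of $\cB_L$ is a difference of two such functions, with constants of order $2^L$. The exponent of $\cB_L$ is therefore at most $1$.
\end{example}

Networks often have more parameters than training points, and their statistical complexity is then controlled by norms. It is natural to ask how much a layer adds to this complexity when the norm is held fixed. General bounds in terms of the path norm \cite{GRS18,BK19,EW20} correspond to the exponent $2$ at every depth, so they do not answer this question. Norm-based depth separations \cite{OWSS20,POWSS24} exhibit particular functions that are cheap with two hidden layers and expensive with one, without measuring the size of either class.

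Nakhleh and Nowak \cite{NN26} recently settled the univariate case: all the deep classes lie in a fixed multiple of the shallow one. For multivariate inputs, their entropy lower bound is inherited from shallow networks, and they note a gap between its exponent and that of their upper bound. The plane is the first dimension in which this gap appears. It is also the input dimension of networks that represent images as functions of pixel coordinates \cite{SZN24}. Even with Example~\ref{ex:convex}, the exponent for each $L\ge2$ could be anywhere in $[4/5,1]$.

We close the gap in the plane. The entropy exponent of $\cB_L$ is
\begin{equation}\label{e:p}
p_L:=1-\frac1{2^{L+2}-3},\qquad\text{so that}\qquad p_1=\frac45,\quad p_2=\frac{12}{13},\quad p_3=\frac{28}{29},\quad\dots
\end{equation}
Neither end of the known interval is correct for any $L\ge2$. Each layer roughly halves the distance to the exponent of convex functions. Our estimates are uniform in $L$, so they also apply when the depth grows with the sample size.

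The upper bound views a network as the mean of a random neuron. We subtract a piecewise affine interpolant, which leaves a residual of small variance, and encode the mean residual by sampling. Variance reduction of this kind underlies the sharp results for one hidden layer \cite{Mak96,Mat96,SX24}, where a neuron is specified by a few real parameters. A deep neuron has infinitely many parameters, and describing it in full is too expensive. We show that it is enough to describe it near its \emph{creases}, where it bends sharply, and that these can be covered by very few thin triangles. The lower bound shows that the resulting count is attained by products of networks with sparse families of parallel ridges.

Section~\ref{s:background} fixes the definitions and Section~\ref{s:results} states the theorems. Section~\ref{s:discussion} comments on their scope. All proofs are in the Appendix.

\section{Background}\label{s:background}

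The letters $c,C$ denote positive absolute constants that may change from line to line. We write $Q_r=[-r,r]^2$, and $B(x,r)$ for the closed Euclidean disc.

\subsection{Path-norm classes.}
The functions in \eqref{e:classes} are defined on all of $\R^2$. By induction they are $1$-Lipschitz, and they are bounded by one on $\Omega$. Since $1,x_1,x_2$ are nonnegative on $\Omega$, the restrictions to $\Omega$ satisfy $\cB_0\subset\cB_1$, and hence $\cB_L\subset\cB_{L+1}$ for all $L$. We put $\cB_\infty=\bigcup_L\cB_L$ and $p_\infty=1$.

Let $\overline{\cB}_L$ be the closure of $\cB_L$ in $C(\Omega)$, and let $\|f\|_{(L)}=\inf\{a>0:f\in a\overline{\cB}_L\}$. For finite $L$, the definitions give
\begin{equation}\label{e:norm}
\|f\|_{L^\infty(\Omega)}\le\|f\|_{(L+1)}\le\|f\|_{(L)},\qquad \|\sigma(f)\|_{(L+1)}\le\|f\|_{(L)},\qquad \|1\|_{(L)}=1 .
\end{equation}

\subsection{Metric entropy.}
For a class $\mathcal F$ and a seminorm $\|\cdot\|$, let $H(\mathcal F,\|\cdot\|,t)$ be the logarithm of the smallest number of sets of diameter at most $t$ that partition $\mathcal F$. Up to a factor $2$ in $t$, this is the logarithm of the usual covering number. The classes $\cB_L$ and $\overline{\cB}_L$ have the same entropy in $L^2(\Omega)$ and in $L^\infty(\Omega)$. We also need a seminorm that sees only how a function bends at a given scale.

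\begin{definition}[bending seminorm]
For $0<h\le1$,
\[
[f]_h:=\sup_{x\in Q_1}\ \inf_{a\text{ affine}}\ \|f-a\|_{L^\infty(B(x,h))}.
\]
\end{definition}

When a depth $L$ and an accuracy $t$ are under discussion, we write $X\lessapprox Y$ for
\[
X\le C\big(2^L\log(e+1/t)\big)^C\,Y .
\]

\subsection{Convex controls and creases.}
A function $V$ is a \emph{control} of $f$ if both $V+f$ and $V-f$ are convex \cite{VZ89}. A control is itself convex, and $f$ can bend only where its control does. Write $\delta_vV(x)=V(x+v)+V(x-v)-2V(x)$.

\begin{definition}[creases and flat triangles]
Let $V:\R^2\to\R$ be convex. Its \emph{crease set} at scale $h$ and height $t$ is
\[
E(V,h,t):=\{x\in Q_2:\ \delta_vV(x)>t\text{ for some }|v|\le h\}.
\]
A triangle $T$ is \emph{$s$-flat} for $V$ if $0\le V-a\le s^2$ on $T$ for some affine function $a$.
\end{definition}

\section{Theoretical results}\label{s:results}

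We begin with a statement about convex functions, pass to neurons and networks, and end with regression.

\subsection{Covering the creases of a convex function.}

\begin{theorem}[Crease covering]\label{t:crease}
Let $\Lambda\ge1$, $0<s\le1$ and $\kappa=\log(e\Lambda/s)$. There is a family $\fT(\Lambda,s)$ of at most $e^{C\kappa}$ triangles, each contained in a disc of radius $s/2$ centered in $Q_2$, such that the following holds for every convex $\Lambda$-Lipschitz $V:\R^2\to\R$.
\begin{enumerate}
\item[(i)] The square $Q_2$ is covered by at most $C\Lambda^2\kappa\,s^{-2}$ triangles of $\fT(\Lambda,s)$ that are $s$-flat for $V$.
\item[(ii)] For $h>0$ and $0<t\le s^2$, the set $E(V,h,t)$ is covered by at most $C\Lambda^2\kappa^{3/2}\,h/(ts)$ such triangles.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) is a variant of the classical approximation of convex bodies by polytopes \cite{Dud74}, which has shape-sensitive refinements \cite{ADM12}. Part (ii) is what we need beyond these. On the crease set the slope of $V$ changes by at least about $\lambda=t/h$. The theorem covers this set by about $1/(\lambda s)$ triangles, as if it were a curve of length $1/\lambda$, with no assumption on its regularity.
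\end{remark}

\subsection{The entropy of deep networks.}
Put $\theta_L=1/(2^L-1)$. Then
\begin{equation}\label{e:theta}
\theta_1=1,\qquad \theta_{L+1}=\frac{\theta_L}{2+\theta_L},\qquad p_L=\frac4{4+\theta_L}.
\end{equation}
The quantity that we propagate through the layers is the cost of describing how one neuron bends.

\begin{theorem}[Neurons]\label{t:neuron}
For all integers $L\ge1$, all $0<h\le1$ and all $t>0$,
\[
H(\cD_L,[\cdot]_h,t)\lessapprox \frac{h^{\theta_L}}{t}.
\]
\end{theorem}

Our main result is the following.

\begin{theorem}[Networks]\label{t:main}
There is an absolute constant $C$ such that, for all $L\in\{1,2,\dots,\infty\}$ and $0<\eps\le1$,
\[
\frac{\eps^{-p_L}}{C\log^C(e/\eps)}\le H(\cB_L,L^2(\Omega),\eps)\le H(\cB_L,L^\infty(\Omega),\eps)\le C\eps^{-p_L}\log^C(e/\eps).
\]
\end{theorem}

\begin{remark}
The entropy is within a polylogarithmic factor of $1/\eps$ exactly when $2^L$ is at least of order $\log(1/\eps)/\log\log(1/\eps)$. Thus $(1+o(1))\log_2\log(1/\eps)$ layers are necessary and sufficient to reach, up to logarithms, the entropy of networks of unbounded depth.
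\end{remark}

\begin{remark}
Both of our main ingredients affect the exponent. For $L=2$, our upper bound argument gives only $20/21$ without Theorem~\ref{t:crease}(ii). Our lower bound construction gives only $10/11$ if its combs are replaced by sinusoids. The true value $12/13$ lies strictly between these.
\end{remark}

\begin{remark}
Theorem~\ref{t:main} bounds the cost of removing a layer. If every member of $\cB_{L+1}$ is within $\eps$ of $M\cB_L$ in $L^2(\Omega)$, then $H(\cB_{L+1},L^2,3\eps)\le H(\cB_L,L^2,\eps/M)$. For fixed $L$ this forces $M\ge\eps^{1-p_{L+1}/p_L+o(1)}$.
\end{remark}

The exponents are the same when the data are two-dimensional only intrinsically. Let $\cB_L^D$ be defined as in \eqref{e:classes} with inputs in $\R^D$.

\begin{theorem}[Surfaces]\label{t:surface}
Let $\mathcal M\subset\R^D$ be a compact two-dimensional $C^2$ submanifold, equipped with its area measure, and let $L\ge1$ be finite. Then the bounds of Theorem~\ref{t:main} hold for $\cB_L^D$ in both $L^2(\mathcal M)$ and $L^\infty(\mathcal M)$, for all small $\eps$, with constants depending on $\mathcal M$ and $L$.
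\end{theorem}

\subsection{Application: nonparametric regression.}
We observe $Y_i=f(X_i)+\xi_i$ for $i=1,\dots,n$. Here $f\in\overline{\cB}_L$, the $X_i$ are i.i.d.\ with law $\mu$ on $\Omega$, and the $\xi_i$ are independent standard Gaussians, independent of the $X_i$.

\begin{theorem}[Minimax rate]\label{t:regression}
Let $n\ge2$ and $L\in\{1,2,\dots,\infty\}$. For every $\mu$, least squares over $\overline{\cB}_L$ satisfies
\[
\sup_{f\in\overline{\cB}_L}\E\|\hat f-f\|_{L^2(\mu)}^2\le C\,n^{-2/(2+p_L)}\log^C(en).
\]
If $\mu$ is uniform, the same supremum is at least $c\,n^{-2/(2+p_L)}\log^{-C}(en)$ for every estimator.
\end{theorem}

\begin{remark}
For $L=1,2,3$ the rates are $n^{-5/7}$, $n^{-13/19}$ and $n^{-29/43}$. The first is that of Example~\ref{ex:shallow}. At unbounded depth the rate is $n^{-2/3}$.
\end{remark}

\section{Discussion}\label{s:discussion}

\subsection{Limitations.}
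We treat only data of dimension two. The induction uses that the exponents are at most one, which is false even for shallow networks in dimension four or more. We have not determined the powers of the logarithms. The lower bounds use the full freedom of the path norm and say nothing about the smaller classes defined by weight decay. Finally, Theorem~\ref{t:regression} concerns an exact minimizer, and does not assert that gradient training finds one.

\subsection{Future work.}
It would be interesting to know whether the logarithms can be removed at fixed depth. Our lower bound represents \emph{typical} members of a large space of trigonometric polynomials at small cost. We do not know whether, at a given depth in the plane, the worst polynomial of the same degree is substantially more expensive. Theorem~\ref{t:crease} may also be useful in convex regression, where it could help to quantify how accurately creases can be located.

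\section{Appendix}

\subsection{Proof of Theorem \ref{t:crease}}

We smooth $V$ by a log-Laplace transform. Integrating the Hessian determinant of such a transform is an idea of Klartag \cite{Kla06}, and its self-concordance is the basis of the entropic barrier of Bubeck and Eldan \cite{BE15}. We use two known facts.

First, a real random variable $Z$ with a log-concave density satisfies
\begin{equation}\label{e:third}
|\E(Z-\E Z)^3|\le2(\operatorname{Var}Z)^{3/2};
\end{equation}
see \cite{BE15}. Second, let $\Phi$ be smooth on $\R^2$ with positive definite Hessian, and put $\|v\|_x^2=D^2\Phi(x)[v,v]$. If $|D^3\Phi(x)[v,v,v]|\le2\|v\|_x^3$ for all $x,v$, then
\begin{equation}\label{e:dikin}
\|y-x\|_x\le\tfrac12\quad\Longrightarrow\quad\tfrac12\|v\|_x\le\|v\|_y\le2\|v\|_x\ \text{ for all }v;
\end{equation}
see \cite[Theorem 2.1.1]{NN94}.

\begin{lemma}\label{l:smooth}
Let $\eta=c_0s^2/\kappa$, where $c_0<1/2$ is a small absolute constant. There is a smooth convex function $\psi$ with $\nabla\psi\in Q_\Lambda$ and $0\le V-\psi\le s^2/4$ on $Q_3$, such that $\Phi(x)=(\psi(x)+|x|^2/2)/\eta$ satisfies \eqref{e:dikin} and
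\begin{equation}\label{e:compare}
\eta^{-1/2}|v|\le\|v\|_x\le2\Lambda\eta^{-1}|v| .
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
V^*(p)=\max_{y\in Q_3}\,(p\cdot y-V(y)),\qquad
\psi(x)=\eta\log\Big(\frac1{4\Lambda^2}\int_{Q_\Lambda}e^{(p\cdot x-V^*(p))/\eta}\,dp\Big).
\]
Fix $x\in Q_3$. The function $p\mapsto p\cdot x-V^*(p)$ is at most $V(x)$, with equality at a subgradient $p_0\in Q_\Lambda$ of $V$ at $x$. It is $12$-Lipschitz for the maximum norm. The set $\{p\in Q_\Lambda:|p-p_0|_\infty\le\eta\}$ has area at least $\eta^2$. Hence
\[
0\le V(x)-\psi(x)\le\eta\big(12+2\log(2\Lambda/\eta)\big)\le s^2/4
\]
if $c_0$ is small enough.

For any $x\in\R^2$, let $p$ be random with density proportional to the integrand. This density is log-concave, and therefore so is the density of $p\cdot v$ for $v\ne0$. Differentiation gives
\[
\nabla\psi(x)=\E p,\qquad
\|v\|_x^2=\frac{\operatorname{Var}(p\cdot v)}{\eta^2}+\frac{|v|^2}{\eta},\qquad
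D^3\Phi(x)[v,v,v]=\frac{\E\big((p-\E p)\cdot v\big)^3}{\eta^3}.
\]
So \eqref{e:third} implies the hypothesis of \eqref{e:dikin}, and $\operatorname{Var}(p\cdot v)\le2\Lambda^2|v|^2$ gives \eqref{e:compare}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:crease}]
Let $\fT(\Lambda,s)$ consist of the nondegenerate triangles with vertices in $\frac{\eta}{20\Lambda}\mathbb Z^2$ that lie in a disc of radius $s/2$ centered in $Q_2$. There are at most $(C\Lambda/\eta)^6\le e^{C\kappa}$ of them.

Put $S(x)=I+D^2\psi(x)=\eta D^2\Phi(x)$. The ellipse $\cE_x(r)=\{y:\|y-x\|_x\le r\}$ has area $\pi r^2\eta/\sqrt{\det S(x)}$, and lies in $B(x,rs)$ by \eqref{e:compare}. Taylor's formula and \eqref{e:dikin} give
\begin{equation}\label{e:taylor}
0\le\psi(y)-\psi(x)-\nabla\psi(x)\cdot(y-x)\le\eta/2\qquad\text{for }y\in\cE_x(1/2).
\end{equation}
Consequently, for $x\in Q_2$, every triangle inside $\cE_x(1/2)$ is $s$-flat for $V$.

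\emph{Construction.} Choose a maximal set of points $x_i\in Q_2$ whose ellipses $\cE_{x_i}(1/50)$ are pairwise disjoint. It is finite by \eqref{e:compare}. For any $x\in Q_2$, the ellipse $\cE_x(1/50)$ meets some $\cE_{x_i}(1/50)$. Two applications of \eqref{e:dikin} give $\|\cdot\|_{x_i}\le4\|\cdot\|_x$, so that $\|x-x_i\|_{x_i}\le5/50$. The ellipses $\cE_{x_i}(1/10)$ therefore cover $Q_2$.

In the Euclidean structure $\|\cdot\|_{x_i}$, take an equilateral triangle centered at $x_i$ with inradius $2/10$ and circumradius $4/10$. Round its vertices to the grid. By \eqref{e:compare}, each vertex moves by at most $1/10$ in this norm, so the support function changes by at most $1/10$. The resulting triangle $T_i$ satisfies
\[
\cE_{x_i}(1/10)\subset T_i\subset\cE_{x_i}(1/2).
\]
It thus belongs to $\fT(\Lambda,s)$ and is $s$-flat.

\emph{Counting.} The map $x\mapsto x+\nabla\psi(x)$ is injective because $\psi$ is convex, and it sends $Q_3$ into $Q_{3+\Lambda}$. Hence $\int_{Q_3}\det S\le C\Lambda^2$. By \eqref{e:dikin}, we have $\det S\ge\det S(x_i)/16$ on $\cE_{x_i}(1/50)$. Summing over these disjoint ellipses yields
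\begin{equation}\label{e:budget}
\sum_i\sqrt{\det S(x_i)}\le C\Lambda^2/\eta .
\end{equation}
Since $S\succeq I$, this proves (i).

If $s^2h/t\ge1$, then $h/(ts)\ge s^{-2}$ and (ii) follows from (i). Assume that $s^2h/t<1$. Let $x\in E(V,h,t)$, with $\delta_vV(x)>t$ and $|v|\le h$, and put $w=(s^2/t)v$. Then $x\pm w\in Q_3$. The function $a\mapsto\delta_{av}V(x)$ is convex and vanishes at $0$, and $s^2/t\ge1$. So $\delta_wV(x)>s^2$, and Lemma~\ref{l:smooth} gives $\delta_w\psi(x)>s^2/2>\eta$. By \eqref{e:taylor}, this forces $\|w\|_x>1/2$. One eigenvalue of $S(x)$ is therefore at least $\eta/(4|w|^2)$, and the other is at least $1$. If $x\in\cE_{x_i}(1/10)$, we obtain from \eqref{e:dikin} that
\[
\sqrt{\det S(x_i)}\ge\tfrac14\sqrt{\det S(x)}\ge\frac{t\sqrt\eta}{8s^2h}.
\]
By \eqref{e:budget}, at most $C\Lambda^2s^2h/(t\eta^{3/2})$ indices $i$ satisfy this inequality. The corresponding triangles cover $E(V,h,t)$, which proves (ii).
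\end{proof}

\subsection{Proof of Theorem \ref{t:neuron}}\label{a:neuron}

With Theorem~\ref{t:surface} in mind, we note that this subsection uses only three properties of $\cB_0$, all of which hold for affine functions:
\begin{enumerate}
\item[(A.1)] each $g\in\cB_0$ is $1$-Lipschitz on $\R^2$, satisfies $|g(0)|\le1$, and has a $1$-Lipschitz control;
\item[(A.2)] $\cB_0$ is mapped into itself by $g\mapsto g(2\,\cdot)/2$;
\item[(A.3)] $H(\cB_0,L^\infty(Q_2),t)\le C\log(e+1/t)$.
\end{enumerate}
The bounds on $\operatorname{Lip}(g)$ and $|g(0)|$, and property (A.2), pass to every $\cD_L$ and $\cB_L$.

\begin{lemma}\label{l:control}
At each depth $L$ one can assign controls $U_g$ to $g\in\cB_L$ and $V_u$ to $u\in\cD_L$, with Lipschitz constant at most $2^{L+1}-1$, such that:
\begin{enumerate}
\item[(a)] for $L\ge1$ and $g\in\cB_L$, there is a finitely supported random $u\in\cD_L$ with $g=\E u$ and $U_g=\E V_u$;
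\item[(b)] every $u\in\cD_{L+1}$ equals $\pm\sigma(g)$ for some $g\in\cB_L$ with $V_u-U_g$ convex.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from (A.1). For each neuron fix a representation $u=\pm\sigma(g)$, and put $V_u=\sigma(g)+2U_g$. Then $V_u-U_g=\max(U_g+g,U_g)$ is convex. So are $V_u-\sigma(g)=2U_g$ and $V_u+\sigma(g)=2(V_u-U_g)$. For each network fix a representation as a convex combination of neurons, and define its control by (a). With each layer, a Lipschitz constant $\Lambda$ becomes at most $2\Lambda+1$.
\end{proof}

Define
\[
A_L(t):=\max\Big\{1,\ \sup_{0<h\le1,\ t'\ge t}\ t'\,h^{-\theta_L}H(\cD_L,[\cdot]_h,t')\Big\}.
\]
We must show that $A_L(t)\lessapprox1$. Fix $L\ge1$, and write $\theta=\theta_L$ and $\Lambda=2^{L+2}$.

Let $\cT\subset\fT(\Lambda,s)$. On each triangle of $\cT$, let $Pf$ be the affine function that agrees with $f$ at the vertices, and let $Jf=Pf-f$. We regard $Pf$ and $Jf$ as functions on the disjoint union of the triangles. The operator $J$ is linear, vanishes on affine functions, and is nonnegative on convex functions. In particular,
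\begin{equation}\label{e:J}
|Jf|\le JV\qquad\text{whenever $V$ is a control of $f$.}
\end{equation}
Call $g\in\cB_L$ \emph{adapted} to $\cT$ if $JU_g\le s^2$. This holds when the triangles are $s$-flat for some $V$ with $V-U_g$ convex, since then $JU_g\le JV\le s^2$.

The next lemma uses multiscale sampling, as in the classical estimates for convex hulls \cite{BP90,CKP99}. Soft thresholding makes the variance at each scale small.

\begin{lemma}\label{l:sampling}
Let $0<t\le s^2\le1$, let $\cT\subset\fT(\Lambda,s)$ have union $Z$, and let $\mathcal G$ be the set of $g\in\cB_L$ adapted to $\cT$. Then
\[
H(\mathcal G,L^\infty(Z),10t)\lessapprox|\cT|+A_L(t/4)\,\frac{s^{2+\theta}}{t^2}.
\]
If $t=s^2$, the second term can be omitted.
\end{lemma}

\begin{proof}
We may assume that $\cT$ is nonempty. Rounding the values of $g$ at the vertices determines $Pg$ within $t$, and has at most $(C/t)^{3|\cT|}$ outcomes. If $t=s^2$, then $|Jg|\le t$ by \eqref{e:J}, and we are done. In general, it suffices to approximate $Jg$ within $4t$.

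\emph{Decomposition.} Put $t_j=2^jt$, and let $k\ge1$ be the first index with $t_k\ge1$. For $0\le j\le k$, apply the definition of $A_L$ to the functions $u(2\,\cdot)/2$, with parameters $h=s/2$ and $t'=t_j/4$. This partitions $\cD_L$ into at most $\exp(4A_L(t/4)s^\theta/t_j)$ parts. Two members of a part differ by a function that is within $t_j/2$ of an affine one on each disc of radius $s$ centered in $Q_2$. If $\pi_ju$ denotes a fixed representative of the part containing $u$, we thus have $|Ju-J\pi_ju|\le t_j$. Define
\[
r_j(u)=\operatorname{sign}(J\pi_ju)\,\big(|J\pi_ju|-t_j\big)_+,\qquad \Delta_j(u)=r_{j-1}(u)-r_j(u).
\]
At every point, $r_j(u)$ lies between $0$ and $Ju$, within $2t_j$ of $Ju$. It follows that
\[
|\Delta_j(u)|\le\min(|Ju|,2t_j).
\]
Moreover $r_k(u)=0$, because neurons are $1$-Lipschitz and so $|J\pi_ku|\le s\le t_k$.

Now let $g\in\mathcal G$, and let $u$ be the random neuron of Lemma~\ref{l:control}(a). By \eqref{e:J}, we have $\E|Ju|\le JU_g\le s^2$ at every point. Therefore
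\begin{equation}\label{e:variance}
\Big|Jg-\sum_{j=1}^k\E\Delta_j(u)\Big|\le2t,\qquad \E\,\Delta_j(u)^2\le2t_js^2 .
\end{equation}

\emph{Sampling.} Put $\tau=t/k\le s^2$. By Bernstein's inequality, at a fixed point, the average of $m$ independent copies of $\Delta_j(u)$ differs from its mean by more than $\tau$ with probability at most
\[
2\exp\Big(-\frac{m\tau^2}{4t_js^2+8t_j\tau/3}\Big)\le2\exp\Big(-\frac{m\tau^2}{7t_js^2}\Big).
\]
On each triangle, $\Delta_j(u)$ is a $C$-Lipschitz function of the barycentric coordinates. So there is a set of at most $C|\cT|\tau^{-2}$ points such that an error at most $\tau$ on this set implies an error at most $2\tau$ everywhere. By a union bound, some sample of size
\[
m_j=\big\lceil Ct_js^2\tau^{-2}\log(C|\cT|/\tau)\big\rceil\lessapprox t_js^2/t^2
\]
approximates $\E\Delta_j(u)$ uniformly within $2\tau$. Here we used $\log|\cT|\le C\log(e\Lambda/s)\lessapprox1$. By \eqref{e:variance}, the sum of these $k$ sample averages is within $4t$ of $Jg$.

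\emph{Counting.} The function $\Delta_j(u)$ is determined by the pair $(\pi_{j-1}u,\pi_ju)$. The logarithm of the number of possible sums is thus at most
\[
\sum_{j=1}^k m_j\,\frac{12A_L(t/4)s^\theta}{t_j}\lessapprox A_L(t/4)\,\frac{s^{2+\theta}}{t^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:step}
Let $0<s\le1$, $0<t\le2$ and $A=A_L(t/40)$. Then
\begin{equation}\label{e:stepB}
H(\cB_L,L^\infty(Q_2),t)\lessapprox\frac1{s^2}+A\,\frac{s^{2+\theta}}{t^2}.
\end{equation}
If $t/2\le h\le1$, then also
\begin{equation}\label{e:stepD}
H(\cD_{L+1},[\cdot]_h,t)\lessapprox\min\Big\{\frac1{s^2},\frac h{ts}\Big\}+A\,\frac{s^{2+\theta}}{t^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\bar t=t/10$. If $s^2<\bar t$, replace $s$ by $\sqrt{\bar t}$. This decreases the first terms, and the second term of Lemma~\ref{l:sampling} is then absent. So we may assume that $\bar t\le s^2$.

Assign to each $g\in\cB_L$ the family $\cT$ that Theorem~\ref{t:crease}(i) provides for $U_g$. Then $g$ is adapted to $\cT$. Both $|\cT|$ and the logarithm of the number of possible families are $\lessapprox s^{-2}$, so Lemma~\ref{l:sampling} gives \eqref{e:stepB}. Since $[\sigma(g)-\sigma(g')]_h\le\|g-g'\|_{L^\infty(Q_2)}$, we also get \eqref{e:stepD} with first term $s^{-2}$.

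For the other bound, let $u=\pm\sigma(g)\in\cD_{L+1}$ be as in Lemma~\ref{l:control}(b), and write $V=V_u$. Assign to $u$ the family $\cT$ that Theorem~\ref{t:crease}(ii) provides for $E(V,2h,\bar t/2)$, and let $Z$ be its union. Again $g$ is adapted to $\cT$, and now $|\cT|\lessapprox h/(ts)$. We claim that for every $x\in Q_1$,
\begin{equation}\label{e:dichotomy}
B(x,h)\subset Z\quad\text{or}\quad u\text{ is within $\bar t$ of an affine function on }B(x,h).
\end{equation}

Suppose first that $\delta_vV(x)>\bar t$ for some $|v|\le h$, and let $y\in B(x,h)$. Let $G\ge0$ be $V$ minus a supporting affine function at $y$. Then $G(x+v)+G(x-v)>\bar t$, so $G(z)>\bar t/2$ at some point $z$ with $|z-y|\le2h$. Since $\delta_{z-y}V(y)\ge G(z)$, we get $y\in E(V,2h,\bar t/2)\subset Z$.

Suppose instead that $\delta_vV(x)\le\bar t$ for all $|v|\le h$. The convex functions $F_\pm=V\pm u$ then satisfy $\delta_vF_\pm(x)\le2\bar t$. On $B(x,h)$, each of them therefore exceeds a supporting affine function at $x$ by an amount in $[0,2\bar t\,]$. As $u=(F_+-F_-)/2$, this proves \eqref{e:dichotomy}.

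Group the neurons by their sign, by $\cT$, and by the part containing $g$ in the partition of Lemma~\ref{l:sampling}. Let $u,u'$ be in the same group. On a disc $B(x,h)\subset Z$ we have $|u-u'|\le10\bar t$. On any other disc $B(x,h)$ with $x\in Q_1$, the function $u-u'$ is within $2\bar t$ of an affine one. Thus $[u-u']_h\le t$. Counting the groups gives \eqref{e:stepD}; the cost of the sign is absorbed because $h/(ts)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:neuron}]
Every neuron satisfies $[u]_h\le h$, so the entropy vanishes for $t\ge2h$. Together with (A.3), this gives $A_1(t)\le C\log(e+1/t)$.

For the induction step, let $t<2h$ and $A=A_L(t/40)$, and put $s_0=(h^2/A)^{1/(2+\theta)}\le1$. If $t\ge hs_0$, take $s=s_0$ in \eqref{e:stepD}. The right side is at most
\[
\frac h{ts_0}+\frac{h^2}{t^2}\le\frac{2h}{ts_0}.
\]
If $t<hs_0$, take $s=s_0\,(t/(hs_0))^{2/(4+\theta)}$. Then $As^{4+\theta}=t^2$, and the right side is at most
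\[
\frac2{s^2}=\frac2{s_0^2}\Big(\frac{hs_0}t\Big)^{4/(4+\theta)}\le\frac{2h}{ts_0}.
\]
By \eqref{e:theta}, $h/s_0=A^{1/(2+\theta)}h^{\theta_{L+1}}\le A^{1/2}h^{\theta_{L+1}}$. Since $A_L$ is nonincreasing, we conclude that
\[
A_{L+1}(t)\le C\big(2^L\log(e+1/t)\big)^C A_L(t/40)^{1/2}.
\]
The square root prevents the losses from accumulating. Iterating, and using $\log(e+40^j/t)\le C(j+1)\log(e+1/t)$, we obtain
\begin{equation}\label{e:A}
A_L(t)\le\prod_{j\ge0}\big(C(j+1)2^L\log(e+1/t)\big)^{C2^{-j}}\lessapprox1 .
\end{equation}
This proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

For the upper bound, take $s=t^{2/(4+\theta_L)}$ in \eqref{e:stepB} and use \eqref{e:A}. This gives, for finite $L$ and $0<\eps\le1$,
\begin{equation}\label{e:upper}
H(\cB_L,L^\infty(\Omega),\eps)\le C\big(2^L\log(e/\eps)\big)^C\eps^{-p_L}.
\end{equation}
For very deep networks we use a different estimate. Its first step is a form of the univariate depth saturation of \cite{NN26}, for which we include a proof.

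\begin{lemma}\label{l:deep}
For $0<\eps\le1$, we have $H(\cB_\infty,L^\infty(\Omega),\eps)\le C\eps^{-1}\log^3(e/\eps)$.
\end{lemma}

\begin{proof}
Let $\varphi$ be continuous and piecewise linear on $[0,1]$. List its slopes in order, add a $0$ at both ends, and let $W(\varphi)$ be the sum of the absolute differences of consecutive entries. Then $W$ is a seminorm. Passing to $\sigma(\varphi)$ replaces by $0$ the block of slopes in each component of $\{\varphi<0\}$. Such a block either is adjacent to an added $0$, or begins with a negative slope and ends with a positive one. In the latter case a $0$ can be inserted into it without changing the sum. Deleting entries cannot increase the sum, so $W(\sigma(\varphi))\le W(\varphi)$. By induction, every $f\in\cB_\infty$ has $W\le2$ on each horizontal and each vertical segment across $\Omega$.

For $j\ge1$, put $a=2^{-j}$ and consider the points $z\in\Omega$ in $a\mathbb Z^2\setminus2a\mathbb Z^2$. Let $v=(a,0)$ if $z_1/a$ is odd and $v=(0,a)$ otherwise, and set
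\[
\alpha_z=f(z)-\tfrac12\big(f(z+v)+f(z-v)\big).
\]
Then $|\alpha_z|$ is at most $a/2$ times the variation of the slope of $f$ inside the segment $[z-v,z+v]$. The segments lying on one grid line have disjoint interiors, and there are $2(2^j+1)$ grid lines. Hence $\sum_z|\alpha_z|\le3$ at each level $j$.

Let $k=\lceil\log_2(C/\eps)\rceil$ and $\beta=c\eps/k$. Round the four corner values of $f$, and all $\alpha_z$ of levels $j\le k$, towards zero to multiples of $\beta$. This produces an integer vector of dimension at most $C4^k$ and $\ell_1$ norm at most $Ck/\beta$. There are at most $\exp(Ck^3/\eps)$ such vectors. From the vector we reconstruct the grid values level by level, treating the points with $z_1/a$ even first. The error grows by at most $2\beta$ per level. Since $f$ is $1$-Lipschitz, this determines $f$ within $\eps/2$.
\end{proof}

We turn to the lower bound. Until the end of this subsection, $\|\cdot\|_\infty$ is the supremum norm on $\Omega$. The first lemma uses the standard representation of the square by ReLUs, as in \cite{JWY23}.

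\begin{lemma}\label{l:product}
We have $\|fg\|_{(L+1)}\le8\big(\|f\|_{(L)}\|g\|_\infty+\|f\|_\infty\|g\|_{(L)}\big)$.
\end{lemma}

\begin{proof}
By scaling, assume that $\|f\|_\infty=\|g\|_\infty=1$, so that $M:=\|f\|_{(L)}+\|g\|_{(L)}\ge2$. For $|z|\le2$,
\[
z^2=2\int_0^2\big(\sigma(z-b)+\sigma(-z-b)\big)\,db .
\]
By \eqref{e:norm}, $\|(f\pm g)^2\|_{(L+1)}\le8(M+2)\le16M$. Finally, $4fg=(f+g)^2-(f-g)^2$.
\end{proof}

For a smooth function $\rho$ and a unit vector $\omega$, Taylor's formula with integral remainder gives
\begin{equation}\label{e:ridge}
\|x\mapsto\rho(\omega\cdot x)\|_{(1)}\le C\Big(|\rho(-2)|+|\rho'(-2)|+\int_{-2}^2|\rho''|\Big).
\end{equation}
For even $K\ge2$, let $\cP_K$ be the space of real $\mathbb Z^2$-periodic trigonometric polynomials with frequencies in $(-K/2,K/2)^2$. Its dimension is $(K-1)^2$. The next lemma is a case of a known Sobolev embedding \cite{MSX24}.

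\begin{lemma}\label{l:base}
For $f\in\cP_K$, we have $\|f\|_{(1)}\le CK^{5/2}\|f\|_{L^2(\Omega)}$.
\end{lemma}

\begin{proof}
Let $F=\chi f$, where $\chi$ is a fixed smooth cutoff equal to one on $\Omega$. Fourier inversion in polar coordinates gives
\[
F(x)=\int\rho_\omega(\omega\cdot x)\,d\omega,\qquad \rho_\omega(z)=\int_\R\hat F(r\omega)\,|r|\,e^{2\pi irz}\,dr,
\]
where $\omega$ ranges over a half circle. The right side of \eqref{e:ridge} is at most $C\|\rho\|_{H^2(\R)}$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\|f\|_{(1)}^2\le C\int_{\R^2}|\hat F(\zeta)|^2|\zeta|(1+|\zeta|^2)^2\,d\zeta\le C\|F\|_{H^2}\|F\|_{H^3}\le CK^5\|f\|_{L^2(\Omega)}^2.\qedhere
\]
\end{proof}

We now build the combs, which are periodic relatives of ridgelets \cite{Can99}. Each is concentrated on parallel strips of width about $1/(qK)$, spaced about $1/K$ apart.

\begin{lemma}\label{l:comb}
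Let $q\ge1$ divide the even integer $K$. There are $q^2$ functions $\gamma_{a,b}$ with
\[
\|\gamma_{a,b}\|_\infty\le Cq^{1/2},\qquad\|\gamma_{a,b}\|_{(1)}\le CK^2q^{3/2},
\]
such that, for every $L^2(\Omega)$-orthonormal system $(\varphi_i)$ in $\cP_K$, the products $\gamma_{a,b}\varphi_i$ form an orthonormal system in $\cP_{8qK}$.
\end{lemma}

\begin{proof}
Let $w_j=\sin\frac{\pi(j-q)}{2q}$ for $q\le j\le3q$, and $w_j=0$ otherwise. The sum of $w_j^2$ over each residue class modulo $q$ equals $1$. Put
\[
\Gamma(z)=\sum_jw_j\cos(2\pi jz).
\]
The second differences of $(w_j)$ have absolute sum at most $C/q$. Summing by parts twice gives $|\Gamma(z)|\le C\min(q,\,q^{-1}z^{-2})$ for $|z|\le1/2$, so $\int_0^1|\Gamma|\le C$. By Bernstein's inequality for trigonometric polynomials, $\sup|\Gamma'|\le Cq^2$ and $\int_0^1|\Gamma''|\le Cq^2$.

For $a,b\in\{0,\dots,q-1\}$, define
\[
v_b=(K,\,bK/q)\in\mathbb Z^2,\qquad\gamma_{a,b}(x)=\sqrt{2/q}\ \Gamma(v_b\cdot x-a/q).
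\]
Since $K\le|v_b|\le2K$, the two norm bounds follow from the estimates on $\Gamma$ and from \eqref{e:ridge}.

The frequencies $jv_b$, with $q\le|j|\le3q$ and $0\le b<q$, are pairwise at least $K$ apart in the maximum norm. Indeed, different values of $j$ are separated by the first coordinate, and for equal $j$ different values of $b$ are separated by the second. In particular, combs with different $b$ are orthogonal. For equal $b$,
\[
\int_\Omega\gamma_{a,b}\gamma_{a',b}=\frac1q\sum_jw_j^2\cos\frac{2\pi j(a-a')}q=\mathbf 1_{a=a'} .
\]
The separation also shows that a product $\gamma\gamma'$ of two combs has no nonzero frequency in $(-K,K)^2$. All frequencies of $\varphi_i\varphi_{i'}$ lie in this square. Hence
\[
\int_\Omega\gamma\gamma'\varphi_i\varphi_{i'}=\int_\Omega\gamma\gamma'\cdot\int_\Omega\varphi_i\varphi_{i'},
\]
which proves orthonormality. Finally, the frequencies of $\gamma_{a,b}\varphi_i$ have maximum norm less than $4qK$.
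\end{proof}

\begin{lemma}\label{l:lower}
For finite $L\ge1$ and $0<\eps\le1$,
\[
H(\cB_L,L^2(\Omega),\eps)\ge C^{-L}\eps^{-p_L}\log^{-1/2}(e/\eps).
\]
\end{lemma}

\begin{proof}
Let $N\ge2$ be a power of two. Let $q_\ell$ be the largest power of two not exceeding $N^{2^{-\ell}}$, and put $K_1=N$ and $K_{\ell+1}=8q_\ell K_\ell$. Then $q_\ell$ divides $K_\ell$. Start with an orthonormal basis of $\cP_N$ and apply Lemma~\ref{l:comb} repeatedly. We obtain orthonormal systems $(\varphi_i^\ell)_{i\le n_\ell}$ in $\cP_{K_\ell}$ with $n_{\ell+1}=q_\ell^2n_\ell$, and hence $n_\ell\ge64^{-\ell}K_\ell^2$. With independent uniform signs $\xi_i$, set
\[
G_\ell=\frac1{K_\ell}\sum_{i\le n_\ell}\xi_i\varphi^\ell_i,\qquad R_\ell=\E\|G_\ell\|_{(\ell)} .
\]

\emph{The norm of $G_\ell$.} The reproducing kernel of $\cP_K$ equals $(K-1)^2$ on the diagonal, so $\sum_i\varphi_i^\ell(x)^2\le K_\ell^2$. The supremum norm on $\cP_K$ is at most twice the maximum over a grid of $CK^2$ points. Hoeffding's inequality therefore gives $\E\|G_\ell\|_\infty\le C\sqrt{\log K_\ell}$.

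Lemma~\ref{l:base} gives $R_1\le CK_1^2q_1$. By construction,
\[
G_{\ell+1}=\frac1{8q_\ell}\sum_{a,b}\gamma_{a,b}\,G_\ell^{a,b},
\]
where the $G^{a,b}_\ell$ are $q_\ell^2$ copies of $G_\ell$. Lemmas~\ref{l:product} and~\ref{l:comb} yield
\[
R_{\ell+1}\le Cq_\ell^{3/2}\big(K_\ell^2q_\ell\sqrt{\log K_\ell}+R_\ell\big).
\]
Since $\sqrt{q_\ell}\le2q_{\ell+1}$, the ratios $r_\ell=R_\ell/(K_\ell^2q_\ell)$ satisfy $r_{\ell+1}\le C(r_\ell+\sqrt{\log K_\ell})$. Thus $r_L\le C^L\sqrt{\log K_L}$. Moreover, $K_L$ is within a factor $8^L$ of $N^{2-2^{1-L}}$. Altogether,
\begin{equation}\label{e:sizes}
n_L\ge C^{-L}N^{4-4\cdot2^{-L}},\qquad R_L\le C^LN^{4-3\cdot2^{-L}}\sqrt{\log N}.
\end{equation}

\emph{Packing.} By Markov's inequality, $G_L/(2R_L)\in\overline{\cB}_L$ for at least half of the sign vectors. Suppose that
\begin{equation}\label{e:sep}
\eps<\frac{\sqrt{n_L}}{2K_LR_L}.
\end{equation}
By orthonormality, two of these functions at distance at most $\eps$ differ in fewer than $n_L/4$ signs. A Hamming ball of radius $n_L/4$ has probability at most $e^{-n_L/8}$. The entropy is therefore at least $n_L/8-\log2$. It is also at least $\log2$, because $\pm1\in\cB_L$. Hence it is at least $n_L/16$.

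By \eqref{e:sizes}, condition \eqref{e:sep} holds whenever
\[
C^LN^{4-3\cdot2^{-L}}\sqrt{\log N}\le1/\eps,
\]
for a suitable $C$. Take the largest such $N$, and note that $(4-4\cdot2^{-L})/(4-3\cdot2^{-L})=p_L$. The lemma then follows from \eqref{e:sizes}. If there is no such $N$, then $1/\eps\le C^L$ for a larger $C$, and the bound $\log2$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $L_0\ge1$ be the smallest integer with $2^{L_0}\ge\log(e/\eps)$. For $L\le L_0$ we have $2^L\le2\log(e/\eps)$, and the theorem follows from \eqref{e:upper} and Lemma~\ref{l:lower}.

For $L\ge L_0$ we have $1-p_L\le2^{-L_0}$, so $\eps^{-1}/e\le\eps^{-p_L}\le\eps^{-1}$. The upper bound then follows from Lemma~\ref{l:deep}, and the lower bound from $\cB_{L_0}\subset\cB_L$.
\end{proof}

\subsection{Proof of Theorem \ref{t:surface}}

Cover $\mathcal M$ by finitely many sets $X(\Omega)$, where each $X:\R^2\to\R^D$ is $C^2$ and compactly supported. For one such $X$, replace $\cB_0$ by the functions
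\[
x\mapsto a\,2^{-j}\big(w\cdot X(2^jx)+b\big),\qquad\|w\|_1+|b|\le1,\quad j=0,1,2,\dots
\]
If $a=a(X)>0$ is small enough, (A.1) holds with the control $2^{-j}\sqrt{1+|2^jx|^2}$. Property (A.2) is clear. For (A.3), all but $O(\log(e+1/t))$ values of $j$ give functions bounded by $t/2$, and each remaining $j$ gives a bounded subset of a space of dimension at most $D+1$. Section~\ref{a:neuron} thus applies, and \eqref{e:upper} holds with constants depending on $X$. The resulting class of depth $L$ contains $a\,f\circ X$ for every $f\in\cB_L^D$. Adding the entropies over the finitely many maps $X$ proves the upper bound.

For the lower bound, near any point of $\mathcal M$ the projection $\Pi$ onto some pair of coordinates is a chart. Its image contains a square $z+r\Omega$. For a small $a>0$ and every $f\in\cB_L$, the function $y\mapsto af((\Pi y-z)/r)$ belongs to $\cB_L^D$. This correspondence shrinks $L^2$ distances by at most a constant factor, so Lemma~\ref{l:lower} applies. \qed

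\subsection{Proof of Theorem \ref{t:regression}}

For the upper bound we use a standard estimate \cite[Chapters 13 and 14]{Wai19}. If $\mathcal F$ is a compact convex class bounded by one, and $\delta\ge n^{-1/2}$ satisfies
\[
\int_0^\delta\sqrt{H(\mathcal F,L^\infty,t)}\,dt\le\sqrt n\,\delta^2,
\]
then least squares over $\mathcal F$ has expected squared $L^2(\mu)$ error at most $C\delta^2$. By Theorem~\ref{t:main} and $p_L\le1$, the integral for $\overline{\cB}_L$ is at most $C\delta^{1-p_L/2}\log^C(e/\delta)$ when $\delta\le1$. So we may take $\delta=Cn^{-1/(2+p_L)}\log^C(en)$. If this exceeds one, the claim is trivial.

For the lower bound, write $H(\eps)=H(\cB_L,L^2(\Omega),\eps)$. The Kullback--Leibler divergence between the laws of the data under $f$ and $f'$ is $n\|f-f'\|_{L^2}^2/2$. The Yang--Barron form of Fano's inequality \cite{YB99} shows that the minimax risk is at least $\eps_2^2/32$ whenever
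\[
H(\eps_2)\ge2\big(H(\eps_1)+n\eps_1^2/2+\log2\big).
\]
Take $\eps_1=n^{-1/(2+p_L)}$. By Theorem~\ref{t:main} and $p_L\ge4/5$, the condition holds with $\eps_2=c\,\eps_1\log^{-C}(en)$. \qed

\end{document}
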